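# A Short Proof of Fixed-Magnet Safety in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing toward a fixed magnet strategy limits the damage that test-time training can do in a two-player zero-sum game. Kubicek, Lisý and Sandholm proved that, for a magnet with exploitability $\epsilon$ and regularization weight $\eta$, the regularized equilibrium lies within divergence $\epsilon/\eta$ of the magnet and has exploitability at most $\epsilon+\|\mathcal R\|_\infty\sqrt{4\epsilon/\eta}$. However, their proof passes through variational inequalities and Bregman identities, which the result does not need. In this work, we obtain the divergence bound in one line from the definition of an equilibrium. The exploitability bound then takes one application of Pinsker's inequality. Unlike the original argument, ours differentiates nothing and applies equally to approximate equilibria. Furthermore, we give an elementary variant that avoids Pinsker's inequality and lowers the constant $4$ to $2$, which is optimal.

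## 1 Introduction

Regularization toward a reference strategy, or *magnet*, is a standard way to stabilize learning in games [1, 2] and to keep search close to a known policy [3]. At test time, the natural magnet is the *blueprint* produced by training. The question is then how much more exploitable the blueprint can become under further optimization.

Kubicek, Lisý and Sandholm [4] answer this question for a magnet that stays fixed. Their Theorem 2 bounds the divergence from the magnet, and their Theorem 3 turns this into a bound on exploitability. Their proof, the only one we know of, follows the analysis of magnetic mirror descent [2]. It writes a first-order optimality condition for each player, differentiates the penalties, applies the three-point identity twice, and adds the results. It then substitutes the magnet and discards two of the four remaining divergences.

In this work, we replace that entire calculation with one observation: either player can return to the magnet and pay no penalty. The regularized equilibrium must therefore beat the magnet head-to-head by at least the total penalty it pays, and no strategy beats the magnet by more than $\epsilon$.

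Comparing a penalized optimum with the center of the penalty is a familiar device from proximal methods [5]. In games, the closest earlier bound is that of Jacob et al. [3, Theorem 1], which controls each player's divergence by the size of the rewards divided by $\eta$. Making the comparison for both players at once gives $\epsilon$ in place of the size of the rewards. To pass from divergence to exploitability, we use a Lipschitz estimate and Pinsker's inequality as in [4], but we apply them once to the whole profile.

Additionally, we determine the best constant in the exploitability bound. This refinement is independent of the short proof.

## 2 Background

We consider a finite two-player zero-sum game with perfect recall, in normal form or sequence form [6]. Under a profile $\pi=(\pi_1,\pi_2)$, Player 1 receives $\pi_1^\top\mathcal R\pi_2$. If a profile $\sigma$ plays against $\pi$ once in each seat, its total reward is

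$$W(\sigma,\pi)=\sigma_1^\top\mathcal R\pi_2-\pi_1^\top\mathcal R\sigma_2 .$$

The *exploitability* of $\pi$ is $\mathcal E(\pi)=\max_\sigma W(\sigma,\pi)$.

We write $\|\mathcal R\|_\infty=\max_\pi|\pi_1^\top\mathcal R\pi_2|$, which is the largest absolute entry of the normal-form matrix. The norm is left undefined in [4]. Appendix B.2 shows that it cannot be read as the largest entry of the sequence-form matrix.

### 2.1 Regularized games

Throughout, $\pi^M$ is a magnet profile, $\epsilon=\mathcal E(\pi^M)$, and $\eta>0$. A regularizer $\psi$ has Bregman divergence $B_\psi(p,q)=\psi(p)-\psi(q)-\langle\nabla\psi(q),p-q\rangle$. As in [4, Appendix A], the regularized game has payoff

$$V(\pi_1,\pi_2)=\pi_1^\top\mathcal R\pi_2-\eta B_\psi(\pi_1,\pi_1^M)+\eta B_\psi(\pi_2,\pi_2^M).$$

Let $\pi^\eta$ be a Nash equilibrium of this game. By definition, every profile $\sigma$ satisfies

$$V(\sigma_1,\pi_2^\eta)\le V(\pi_1^\eta,\pi_2^\eta)\le V(\pi_1^\eta,\sigma_2).\tag{1}$$

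We abbreviate $B_i=B_\psi(\pi_i^\eta,\pi_i^M)$.

### 2.2 Entropy regularization

In normal form, the entropy regularizer gives $B_\psi(p,q)=D_{\mathrm{KL}}(p,q)=\sum_a p(a)\log\frac{p(a)}{q(a)}$. *Pinsker's inequality* [7] states that $\|p-q\|_1\le\sqrt{2D_{\mathrm{KL}}(p,q)}$ for probability vectors $p,q$.

In sequence form, entropy means dilated entropy [2, 8], whose divergence is

$$B_\psi(\pi_i,\pi_i^M)=\sum_{s,a}\pi_i(s,a)\log\frac{\pi_i(a\mid s)}{\pi_i^M(a\mid s)}.\tag{2}$$

Here $\pi_i(s,a)$ is the weight of the sequence that ends with action $a$ at information set $s$, and $\pi_i(a\mid s)$ is the corresponding behavioral probability. An action that the magnet never plays carries an infinite penalty. It is excluded from the regularized game but still counts toward exploitability.

## 3 Safety with a fixed magnet

The argument is already visible in the biased Matching Pennies of [4]. Player 1 receives $1$ for two Heads, $2$ for two Tails, and $0$ otherwise. Take the uniform magnet, for which $\epsilon=\frac12$, and let $a$ and $b$ be the two players' probabilities of Heads under $\pi^\eta$.

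By returning to the magnet, Player 1 would receive $1-\frac b2+\eta B_2$. By returning to the magnet, Player 2 would concede $1-\frac a2-\eta B_1$. Neither deviation is profitable, so the first number is at most the second. Hence $\eta(B_1+B_2)\le\frac{b-a}{2}\le\epsilon$, and we never had to locate the equilibrium.

### 3.1 Returning to the magnet

The same comparison works in every game. It yields Theorems 2 and 3 of [4], which we state as follows.

**Theorem 1.** *For every regularizer $\psi$,*

$$B_\psi(\pi_1^\eta,\pi_1^M)+B_\psi(\pi_2^\eta,\pi_2^M)\le\frac{\epsilon}{\eta}.$$

**Theorem 2.** *For the entropy regularizer, in normal form or sequence form,*

$$\mathcal E(\pi^\eta)\le\epsilon+\|\mathcal R\|_\infty\sqrt{\frac{4\epsilon}{\eta}}.$$

Both are proved in Appendix A. The proof of Theorem 1 uses only that the penalty vanishes at the magnet, so the strong convexity assumed in [4] is not needed for the bound.

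The proofs also use (1) only at $\sigma=\pi^M$. Suppose a solver stops at a profile $\pi$ with $V(\pi_1^M,\pi_2)-V(\pi_1,\pi_2^M)\le\delta$. This holds, for instance, if $\pi$ has exploitability at most $\delta$ in the regularized game. The same proofs then give both theorems for $\pi$, with $(\epsilon+\delta)/\eta$ in place of $\epsilon/\eta$.

### 3.2 The optimal constant

An exact entropy-regularized equilibrium has the logit form [9]. Starting from that form gives a second proof of Theorem 2, with a smaller constant and no use of Theorem 1 or Pinsker's inequality.

**Theorem 3.** *In the setting of Theorem 2,*

$$\mathcal E(\pi^\eta)\le\epsilon+\|\mathcal R\|_\infty\sqrt{\frac{2\epsilon}{\eta}}.$$

*The constant $2$ cannot be lowered, even for $4\times4$ matrix games.*

The proof is in Appendix B.1. The gain comes from keeping the divergence in both directions. That symmetric bound appears as an intermediate step in [4], where half of it is dropped. We combine it with a standard comparison of divergences through $\sum_a(p_a-q_a)^2/(p_a+q_a)$ (see, e.g., [10]).

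## 4 Conclusion and discussion

We have shown that fixed-magnet safety rests on a single deviation per player, the return to the magnet. This removes the first-order analysis from the proof and extends the guarantee to inexact solvers. We have also identified the best constant in the exploitability bound.

As in [4], the guarantees concern the game that is actually solved. When that game is a Bayesian subgame, they do not by themselves bound exploitability in the full game. Finding conditions on the blueprint under which they do is a natural next question.

## A Proofs

**Theorem 1 (restated).** *For every regularizer, $B_1+B_2\le\epsilon/\eta$.*

*Proof.* Take $\sigma=\pi^M$ in (1). Since $B_\psi(\pi_i^M,\pi_i^M)=0$,

$$0\le V(\pi_1^\eta,\pi_2^M)-V(\pi_1^M,\pi_2^\eta)=W(\pi^\eta,\pi^M)-\eta(B_1+B_2)\le\epsilon-\eta(B_1+B_2).\qquad\blacksquare$$

**Theorem 2 (restated).** *For the entropy regularizer, $\mathcal E(\pi^\eta)\le\epsilon+\|\mathcal R\|_\infty\sqrt{4\epsilon/\eta}$.*

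*Proof.* In normal form, regard a profile as one vector indexed by the actions of both players. Each $W(\sigma,\cdot)$ is linear with coefficients bounded in absolute value by $\|\mathcal R\|_\infty$. Their maximum $\mathcal E$ is therefore $\|\mathcal R\|_\infty$-Lipschitz in $\ell_1$. The halves $\frac12\pi^\eta$ and $\frac12\pi^M$ are probability vectors with KL divergence $\frac12(B_1+B_2)$, so Pinsker's inequality gives

$$\mathcal E(\pi^\eta)-\epsilon\le\|\mathcal R\|_\infty\|\pi^\eta-\pi^M\|_1\le2\|\mathcal R\|_\infty\sqrt{B_1+B_2}.\tag{3}$$

Theorem 1 finishes the normal-form case.

Inequality (3) uses no equilibrium property, and it transfers to sequence form by the usual passage to mixed strategies [8, 11]. A *plan* $\rho$ selects an action at each information set of the player that its own earlier choices do not rule out. Draw a plan with probability $\hat\pi_i(\rho)=\prod_{(s,a)\in\rho}\pi_i(a\mid s)$. It contains $(s,a)$ with probability $\pi_i(s,a)$, so $\hat\pi$ has the same payoffs and exploitability as $\pi$. For the same reason, (2) gives

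$$D_{\mathrm{KL}}(\hat\pi_i,\hat\pi_i^M)=\mathbb E_{\rho\sim\hat\pi_i}\sum_{(s,a)\in\rho}\log\frac{\pi_i(a\mid s)}{\pi_i^M(a\mid s)}=B_\psi(\pi_i,\pi_i^M).\tag{4}$$

Apply (3) to $\hat\pi^\eta$ and $\hat\pi^M$, and then Theorem 1. $\blacksquare$

## B Additional results

Nothing in this appendix is needed for Theorems 1 and 2.

### B.1 The optimal constant

**Theorem 3 (restated).** *For the entropy regularizer, $\mathcal E(\pi^\eta)\le\epsilon+\|\mathcal R\|_\infty\sqrt{2\epsilon/\eta}$, and the constant $2$ is optimal.*

*Proof of the bound.* We start in normal form. Let $g_1=\mathcal R\pi_2^\eta$ and $g_2=-\mathcal R^\top\pi_1^\eta$. Player $i$ maximizes $\langle\pi_i,g_i\rangle-\eta D_{\mathrm{KL}}(\pi_i,\pi_i^M)$. Up to an additive constant, this is $-\eta$ times the KL divergence of $\pi_i$ from the distribution proportional to $\pi_i^Me^{g_i/\eta}$. Hence

$$\pi_i^\eta(a)\propto\pi_i^M(a)\,e^{g_i(a)/\eta}.\tag{5}$$

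Write $p=\pi^\eta$ and $q=\pi^M$, and let $a$ range over the actions of both players in the magnet's support. Each $\pi_i^\eta-\pi_i^M$ sums to zero, so the normalizing constants in (5) cancel from the following sum:

$$\eta\sum_a(p_a-q_a)\log\frac{p_a}{q_a}=\sum_i\langle\pi_i^\eta-\pi_i^M,g_i\rangle=W(\pi^\eta,\pi^M)\le\epsilon.$$

We have $\frac{|p_a-q_a|}{p_a+q_a}=\tanh\left|\frac12\log\frac{p_a}{q_a}\right|\le\frac12\left|\log\frac{p_a}{q_a}\right|$ and $\sum_a(p_a+q_a)=4$. By Cauchy–Schwarz,

$$\|p-q\|_1^2\le4\sum_a\frac{(p_a-q_a)^2}{p_a+q_a}\le2\sum_a(p_a-q_a)\log\frac{p_a}{q_a}\le\frac{2\epsilon}{\eta}.\tag{6}$$

The first inequality of (3) now gives the bound.

In sequence form, it suffices to show that $\hat\pi^\eta$ is an equilibrium of the regularized normal-form game with magnet $\hat\pi^M$. Let $\nu$ be any distribution over plans, with sequence weights $\sigma_i$. The expectation in (4) depends only on the sequence weights, so

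$$D_{\mathrm{KL}}(\nu,\hat\pi_i^M)=D_{\mathrm{KL}}(\nu,\hat\sigma_i)+B_\psi(\sigma_i,\pi_i^M)\ge B_\psi(\sigma_i,\pi_i^M).$$

Thus $\nu$ earns the same reward as $\sigma_i$ and pays at least the same penalty. By (1) and (4), it is not a profitable deviation. $\blacksquare$

*Proof of optimality.* Let $t\in(0,\frac12)$ tend to $0$. Set $\eta=t^3$, $\mu=2t^4$, and $r=(1-t)\mu$, and take

$$\mathcal R=\begin{pmatrix}0&r&2t-1&-1\\-r&0&1&1\\1-2t&-1&0&0\\1&-1&0&0\end{pmatrix},\qquad\pi_1^M=\pi_2^M=m=\frac{(1,1,\mu,0)}{2+\mu}.$$

The matrix is skew-symmetric with $\|\mathcal R\|_\infty=1$, so $\mathcal E(x,x)=2\max_a(\mathcal Rx)_a$. Since $\mathcal Rm=(t\mu,t\mu,-2t,0)/(2+\mu)$, we have $\epsilon\le2t^5$.

The regularized game is symmetric and strictly concave-convex, so its unique equilibrium has the form $(x,x)$. Here $x_4=0$, and (6) gives $\|x-m\|_1\le t$. Every entry of row 3 is within $1-t$ of $-t$, and $x-m$ sums to zero. Therefore

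$$(\mathcal Rx)_3\le(\mathcal Rm)_3+(1-t)t\le-t^2+t^5.$$

Also $(\mathcal Rx)_2\ge-\mu$. Comparing actions 3 and 2 in (5) gives $x_3\le\mu\,e^{-1/t+t^2+2t}=o(\mu)$. Comparing actions 1 and 2 then gives

$$\log\frac{x_1}{x_2}=\frac{r(x_1+x_2)-(2-2t)x_3}{\eta}=(2+o(1))t.$$

As $x_1+x_2\to1$, it follows that

$$\mathcal E(\pi^\eta)\ge2(\mathcal Rx)_4=2(x_1-x_2)=(2+o(1))t.$$

A bound with constant $c$ in place of $2$ would give $\mathcal E(\pi^\eta)\le2t^5+\sqrt{2c}\,t$, which forces $c\ge2$.

The equations (5) are continuous and have a unique solution in a compact set, so that solution is continuous in the magnet. A small perturbation of $m$ therefore gives the same conclusion for magnets with full support. $\blacksquare$

### B.2 Conventions in sequence form

**The norm.** Theorem 2 would be false if $\|\mathcal R\|_\infty$ meant the largest entry of the chance-weighted sequence-form matrix. Fix a game from Appendix B.1 with $\mathcal E(\pi^\eta)>\epsilon$. Let chance publicly select one of $N$ copies of it uniformly, and use the weight $\eta/N$. The regularized payoff is the average of the payoffs of the copies, so the equilibrium in each copy and both exploitabilities are unchanged. However, the largest entry becomes $1/N$. The bound would read $\epsilon+\sqrt{4\epsilon/(N\eta)}$, which tends to $\epsilon$.

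**The regularizer.** The proof of Theorem 2 applies to every divergence that is at least (2). This includes dilated entropies with weights at least $1$. It also includes the plain entropy $\sum_{s,a}\pi_i(s,a)\log\pi_i(s,a)$. Writing $\pi_i(s)=\sum_a\pi_i(s,a)$, the divergence of the plain entropy exceeds (2) by

$$\sum_s\left[\pi_i(s)\log\frac{\pi_i(s)}{\pi_i^M(s)}-\pi_i(s)+\pi_i^M(s)\right]\ge0.$$
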